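\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath,fullpage}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}_2}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}

\title{Lifting Diffusions to the Space of Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

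\begin{abstract}
Bensoussan, Graber and Yam \cite{BGY} applied Lions's lifting to second order mean field problems, treating the Wiener process as inseparable from the Hilbert space of random variables. We show that it can be separated. Every McKean--Vlasov diffusion with Lipschitz coefficients and an additive control in the drift is a deterministic evolution on one fixed Hilbert space, driven by an operator which is maximal monotone up to a multiple of the identity. We then ask how far the lifting extends, in dimension $n\geq2$. A semigroup on the Wasserstein space whose displacement is sublinear and small for small times comes from a contraction semigroup on random variables if and only if it increases no quadratic multi-marginal transport cost. Among martingale evolutions, only convolutions have this property. For $\partial_t\rho=\Delta P(\rho)$, with $P$ continuous, nondecreasing and subject to a power bound at the origin, lifts with Lipschitz constant $1+o(1)$ as $t\to0$ exist only when $P$ is linear. In particular the porous medium flow, although it contracts the Wasserstein distance, has no such lifts.
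\end{abstract}

\maketitle

\section{INTRODUCTION}

This paper asks which evolutions of probability measures on $\R^n$ can be realized as stable deterministic evolutions on the Hilbert space $\cH$ of square integrable random variables. The question comes from mean field games and mean field type control. Their Bellman and master equations are posed on the Wasserstein space, which is not linear, and Lions \cite{Li} proposed to replace each measure by a random variable having that law. The method is most useful when the dynamics can be lifted along with the costs, since the theory of monotone operators and of deterministic control then applies unchanged.

For first order dynamics this is well understood. Bensoussan and Yam \cite{BY} treated the control problem on an arbitrary Hilbert space. Cavagnari, Savar\'e and Sodini \cite{CSS} described the flows of measures generated by maximal monotone operators on $\cH$ that commute with all measure preserving transformations. Such flows send Dirac masses to Dirac masses, so they contain no Brownian noise. The second order case was taken up by Bensoussan, Graber and Yam \cite{BGY}. They identify as the basic obstacle that the Wiener process and the elements of $\cH$ share one probability space, so that $\cH$ can no longer be treated as an abstract Hilbert space. Accordingly their states and controls are constrained by a filtration, and their Bellman equation contains a Hessian evaluated on an independent Gaussian variable. The mean-square dynamical systems of Kloeden and Lorenz \cite{KL} and the process space of Zhou, Touzi and Zhang \cite{ZTZ} also retain the filtration.

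We first remove this obstacle. Let $\cH$ consist of the functionals of the past of a two-sided Wiener process, and shift the solution at time $t$ back to time $0$. A McKean--Vlasov equation with Lipschitz coefficients and an additive control then becomes $\dot X+AX=v$, where $A+\omega I$ is maximal monotone for some $\omega$ and $v$ is an arbitrary element of $L^2(0,T;\cH)$ (Theorem \ref{thm:A}). The noise may be degenerate or common. On the domain of $A$, the second order term of \cite{BGY} equals the first order term $-((AX,D_XV))$. In particular, the heat flow is the image of a semigroup of affine isometries of $\cH$.

Since the heat flow lifts, one may expect the same of every contraction semigroup on the Wasserstein space. The main examples are the nonlinear diffusions studied by Otto \cite{Ot}; see also \cite{AGS}. Our main results show that this expectation is false for $n\geq2$, and give the condition that replaces Wasserstein contraction. Theorem \ref{thm:gen} concerns semigroups whose displacement is sublinear and small for small times, and assumes no differential equation. Such a semigroup comes from a strongly continuous contraction semigroup on $\cH$ exactly when it increases no quadratic transport cost with any number of marginals. Theorem \ref{thm:rigid} shows that a map which increases measures in the convex order has a $1$-Lipschitz lift only if it is a convolution. Theorem \ref{thm:pme} treats $\partial_t\rho=\Delta P(\rho)$, where $P$ is continuous and nondecreasing and $P(r)=O(r^\gamma)$ at $0$ for some $\gamma>n/(n+2)$. Unless $P$ is linear, the Lipschitz constants of its lifts stay away from $1$ as $t\to0$. So the solutions of the porous medium equation can be coupled contractively two at a time, but not all at once. It also follows that no convergent particle approximation of such a nonlinear equation obeys a mean-square stability bound $e^{\omega t}$ uniformly in the number of particles.

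Several ingredients are borrowed. The Wiener shift and the pullback of solutions are standard in random dynamical systems \cite{Ar}, and our monotonicity condition is that of Krylov and Rozovskii \cite{KR}. Quadratic multi-marginal costs were studied by Gangbo and \'Swi\c{e}ch \cite{GS}. The fact that particles can avoid collisions when $n\geq2$ is used in \cite{CSS} to pass from geodesic convexity to convexity on $\cH$. Lavenant \cite{La} showed that families of measures depending on two parameters need not lift to families of random variables. The main new tool here is Proposition \ref{prop:label}, which extracts a measure preserving transformation from any Lipschitz lift with sublinear displacement.

We begin with the notion of a lift, and then turn to the control problem.

\section{\label{sec:lifts}LIFTS AND TRANSPORT COSTS}

\subsection{WASSERSTEIN SPACE AND RANDOM VARIABLES}
Let $\cP=\cP(\R^n)$ be the space of probability measures $m$ with $M(m):=\int|x|^2\,m(dx)<\infty$, equipped with the Wasserstein metric $W_2$. Fix $d\geq n$. Let $\Omega$ be the space of continuous paths $w:\R\to\R^d$ with $w(0)=0$, and let $\PP$ be the two-sided Wiener measure. The $\sigma$-field $\cF^t$ is generated by the null sets and the increments of $w$ before time $t$. We set
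\[
\cH=L^2(\Omega,\cF^0,\PP;\R^n),
\]
with inner product $((\cdot,\cdot))$ and norm $\|\cdot\|$, and write $\cL_X$ for the law of $X$. This choice of $\cH$ is no restriction, because all atomless standard probability spaces are isomorphic. Every probability measure on a Polish space is the law of an $\cF^0$-measurable variable.

The shifts $\theta_tw=w(t+\cdot)-w(t)$ preserve $\PP$. The operators $U_tX=X\circ\theta_t$ form a strongly continuous group of isometries of $L^2(\Omega)$, and $U_t$ maps $L^2(\cF^s)$ onto $L^2(\cF^{s+t})$.

A map $J:\cH\to\cH$ is called a \emph{substitution} if $(JX_1,\dots,JX_k)$ has the same law as $(X_1,\dots,X_k)$ for every finite family. It then satisfies $Jf(X_1,\dots,X_k)=f(JX_1,\dots,JX_k)$ for Borel maps $f$ of linear growth, so it is a linear isometry. The maps $U_{-t}$, $t\geq0$, are examples.

\subsection{LIFTS OF MAPS AND OF SEMIGROUPS}
Let $\cD\subset\cP$ and $S:\cD\to\cP$. A \emph{lift} of $S$ is a map $\Phi:\{X\in\cH:\cL_X\in\cD\}\to\cH$ such that
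\[
\cL_{\Phi X}=S\cL_X .
\]
We do not ask that $\Phi X$ be a function of $X$, or that $\Phi$ commute with substitutions. A semigroup $(S_t)_{t\geq0}$ on $\cP$ is \emph{Hilbertian of type $\omega$} if there is a strongly continuous semigroup $(\Phi_t)_{t\geq0}$ on $\cH$ such that each $\Phi_t$ is an $e^{\omega t}$-Lipschitz lift of $S_t$. For $\omega=0$, K\=omura's theorem \cite{Ko}, \cite[Chapter IV]{Br} says that $(\Phi_t)$ is then generated by a maximal monotone operator with dense domain.

For weights $c=(c_{ij})_{i,j\leq k}$ with $c_{ij}\geq0$, define the multi-marginal cost
\begin{equation}\label{eq:cost}
\cE_c(m_1,\dots,m_k)=\min\Big\{\sum_{i,j}c_{ij}\|X_i-X_j\|^2:\ \cL_{X_i}=m_i\text{ for all }i\Big\}.
\end{equation}
For $k=2$ it is a multiple of $W_2^2$. By tightness of couplings and Fatou's lemma, the minimum is attained and $\cE_c$ is lower semicontinuous under weak convergence of the marginals.

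\begin{lem}\label{lem:crit}
Let $\cD$ be dense in $\cP$, let $S:\cD\to\cP$, and let $L\geq0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $S$ has an $L$-Lipschitz lift.
\item[(b)] $\cE_c(Sm_1,\dots,Sm_k)\leq L^2\cE_c(m_1,\dots,m_k)$ for all $k$, all weights $c$ and all $m_i\in\cD$.
\item[(c)] $S$ has a continuous extension to $\cP$ with an $L$-Lipschitz lift $\Phi:\cH\to\cH$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

We write $\ell(S)$ for the least such $L$, and $\ell(S)=\infty$ if there is none. By (b) and lower semicontinuity,
\begin{equation}\label{eq:lsc}
\ell(S)\leq\liminf_j\ell(S^j)\qquad\text{if $S^jm\to Sm$ weakly for every $m\in\cD$.}
\end{equation}

\section{\label{sec:control}MEAN FIELD TYPE CONTROL AS DETERMINISTIC CONTROL}

\subsection{THE CONTROLLED DYNAMICS}
In this section $n\geq1$. Let $B:\cH\to\cH$ and $\Sigma:\cH\to\cH^d$ be Lipschitz maps, where $\Sigma(X)$ is viewed as a random $n\times d$ matrix. Choose $\omega\in\R$ such that
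\begin{equation}\label{eq:mono}
2((B(X)-B(Y),X-Y))+\|\Sigma(X)-\Sigma(Y)\|^2\leq2\omega\|X-Y\|^2,\qquad X,Y\in\cH.
\end{equation}
On $L^2(\cF^t)$ put $B_t=U_tBU_{-t}$ and $\Sigma_t=U_t\Sigma U_{-t}$. For $X\in\cH$ and an adapted square integrable control $v$, the state is given by
\begin{equation}\label{eq:sde}
X(t)=X+\int_0^t\big(B_s(X(s))+v(s)\big)ds+\int_0^t\Sigma_s(X(s))\,dw(s).
\end{equation}
Picard iteration gives a unique adapted solution that is continuous in mean square.

If $B(X)=b(X,\cL_X)$ and $\Sigma(X)=\sigma(X,\cL_X)$, then $B_t$ and $\Sigma_t$ are given by the same formulae, and \eqref{eq:sde} is the usual McKean--Vlasov equation. For common noise, let $\mathcal G^t\subset\cF^t$ be generated by some of the coordinates of $w$, and replace $\cL_X$ by the conditional law of $X$ given $\mathcal G^0$. Then $B_t$ and $\Sigma_t$ involve the conditional law given $\mathcal G^t$. In both cases $B$ and $\Sigma$ are Lipschitz when $b$ and $\sigma$ are.

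\subsection{THE OPERATOR THAT CARRIES THE NOISE}
We bring states and controls back to $\cH$ by setting
\[
\hat X(t)=U_{-t}X(t),\qquad \hat v(t)=U_{-t}v(t).
\]
The map $v\mapsto\hat v$ is an isometry from the adapted controls on $[0,T]$ onto the whole of $L^2(0,T;\cH)$. We define $AY$ as the control that keeps $\hat X$ at rest at $Y$. That is, $Y\in D(A)$ and $AY=Z$ if $Y,Z\in\cH$ and
\begin{equation}\label{eq:defA}
U_tY=Y+\int_0^tU_s\big(B(Y)+Z\big)ds+\int_0^tU_s\Sigma(Y)\,dw(s),\qquad t\geq0.
\end{equation}
There is at most one such $Z$, since $t^{-1}\int_0^tU_sZ\,ds\to Z$ as $t\to0$.

\begin{theorem}\label{thm:A}
Let $B$ and $\Sigma$ be Lipschitz and satisfy \eqref{eq:mono}.
\begin{enumerate}
\item[(i)] $D(A)$ is dense in $\cH$, and $A+\omega I$ is maximal monotone.
\item[(ii)] For every $X$ and $v$, the path $\hat X$ is the unique weak solution, in the sense of \cite[Chapter III]{Br}, of the deterministic equation
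\begin{equation}\label{eq:det}
\frac{d\hat X}{dt}+A\hat X=\hat v,\qquad\hat X(0)=X.
\end{equation}
\item[(iii)] If $Y\in D(A)$ and $\varphi\in C^2(\R^n)$ has bounded Hessian, then
\begin{equation}\label{eq:rule}
-((AY,D\varphi(Y)))=\E\Big[B(Y)\cdot D\varphi(Y)+\frac12\tr\big(\Sigma(Y)\Sigma(Y)^*D^2\varphi(Y)\big)\Big].
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Apply It\^o's formula and \eqref{eq:mono} to two solutions of \eqref{eq:sde}. Since the $U_t$ are isometries, we obtain for $s\leq t$
\begin{multline}\label{eq:energy}
\|\hat X_1(t)-\hat X_2(t)\|^2\leq\|\hat X_1(s)-\hat X_2(s)\|^2\\
+2\int_s^t\Big\{\omega\|\hat X_1-\hat X_2\|^2+((\hat v_1-\hat v_2,\hat X_1-\hat X_2))\Big\}d\tau .
\end{multline}
By \eqref{eq:defA}, the constant pair $(\hat X,\hat v)=(Y,AY)$ comes from a solution. Inserting two such pairs shows that $A+\omega I$ is monotone.

For $v=0$ write $\Phi_tX=\hat X(t)$. The identity
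\[
U_{-r}\int_r^{r+t}\eta(s)\,dw(s)=\int_0^tU_{-r}\eta(r+s)\,dw(s)
\]
holds for adapted step processes, hence for all adapted square integrable ones. Therefore $t\mapsto U_{-r}X(r+t)$ solves \eqref{eq:sde} with initial value $\Phi_rX$, and $\Phi_{t+r}=\Phi_t\Phi_r$. This semigroup is strongly continuous, and $\Phi_t$ is $e^{\omega t}$-Lipschitz by \eqref{eq:energy}.

Let $\kappa>\omega$ and $Z\in\cH$, and apply the last paragraph with $B(X)+Z-\kappa X$ in place of $B(X)$. For $t>0$ we get commuting strict contractions of $\cH$, which have a common fixed point $Y$. By \eqref{eq:defA}, $AY=Z-\kappa Y$. Thus $A+\kappa I$ is onto, and $A+\omega I$ is maximal monotone.

To prove density, fix $X$ and $t>0$, and let $\eta=\sup_{s\leq t}\|\Phi_sX-X\|$. For $\kappa>|\omega|$ solve $AY=\kappa(X-Y)$, and put $r=\|X-Y\|$. Inequality \eqref{eq:energy} for the pairs $(\Phi_sX,0)$ and $(Y,AY)$ gives
\[
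2\kappa t\,r(r-\eta)\leq r^2+2|\omega|t(r+\eta)^2 .
\]
For large $\kappa$ this forces $r\leq2\eta$. Since $\eta\to0$ as $t\to0$, assertion (i) follows.

With $(\hat X_2,\hat v_2)=(Y,AY)$ and $Y$ ranging over $D(A)$, \eqref{eq:energy} is the family of inequalities that characterizes weak solutions; see \cite[Proposition 3.6]{Br}, applied to $A+\omega I$ with right-hand side $\hat v+\omega\hat X$. Weak solutions are unique, which gives (ii). Finally, apply It\^o's formula to $\varphi(U_tY)$ using \eqref{eq:defA}. Its expectation does not depend on $t$, and \eqref{eq:rule} follows.
\end{proof}

\subsection{BELLMAN EQUATION}
The pairs $(X(t),v(t))$ and $(\hat X(t),\hat v(t))$ have the same law. Let $F$ and $F_T$ be continuous functionals of quadratic growth that depend only on the law. The value of the stochastic control problem over $\cF^t$-adapted controls is then
\begin{equation}\label{eq:value}
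V(X,0)=\inf_{\hat v\in L^2(0,T;\cH)}\Big\{\int_0^T\Big(\frac\lambda2\|\hat v(t)\|^2+F(\hat X(t))\Big)dt+F_T(\hat X(T))\Big\},
\end{equation}
with $\hat X$ given by \eqref{eq:det}. This problem involves no filtration and makes sense on any Hilbert space. The reduction needs no convexity and no restriction on $T$.

The model of \cite{BGY} has $B=0$ and a constant matrix $\Sigma=\sigma$, so that
\begin{equation}\label{eq:heat}
\Phi_tX=U_{-t}X-\sigma w(-t).
\end{equation}
Its Bellman equation contains the term $\frac12((D_X^2V\,\sigma G,\sigma G))$, where $G$ is a standard Gaussian independent of $X$. When the rules of correspondence of \cite[Section 2]{BGY} apply, we have $D_XV=D\varphi(X)$ with $\varphi=\frac{\partial V}{\partial m}(\cL_X)$, and that term is the right-hand side of \eqref{eq:rule}. For $X\in D(A)$ the equation therefore reads
\[
\frac{\partial V}{\partial t}-((AX,D_XV))-\frac1{2\lambda}\|D_XV\|^2+F(X)=0 .
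\]
This is the first order Bellman equation of \eqref{eq:value}, of the kind studied by Tataru \cite{Ta}.

\begin{rem}
Other Hilbert space results transfer in the same way. Suppose that $\omega=0$, $v=0$, and one solution of \eqref{eq:sde} has bounded second moments. Then $(\Phi_t)$ is a contraction semigroup with a bounded orbit, so its fixed points form a nonempty closed convex set \cite{Br}. These are the stationary solutions $U_tY$ of \eqref{eq:sde}. By the nonlinear ergodic theorem \cite{BB}, $t^{-1}\int_0^t\hat X(s)ds$ converges weakly to a fixed point for every initial value. No strict dissipativity or ellipticity is needed.
\end{rem}

\subsection{NECESSITY OF THE LIPSCHITZ CONDITION}
For continuous coefficients and a Lipschitz drift, Theorem \ref{thm:A} covers every diffusion that is stable in the Wasserstein metric.

\begin{prop}\label{prop:stable}
Let $b(x,m)\in\R^n$ and the symmetric matrix $a(x,m)\geq0$ be continuous on $\R^n\times\cP$, with $|b|^2+|a|\leq C(1+|x|^2+M(m))$. Assume that $X\mapsto b(X,\cL_X)$ is Lipschitz on $\cH$. Let $(S_t)$ be a semigroup on $\cP$ whose orbits are continuous and solve, in distributions,
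\begin{equation}\label{eq:FP}
\partial_tm=\frac12\sum_{i,j}\partial_{ij}\big(a_{ij}(x,m)m\big)-\dive\big(b(x,m)m\big).
\end{equation}
The following are equivalent.
\begin{enumerate}
\item[(a)] $(S_t)$ is Hilbertian of some type.
\item[(b)] For some $\omega$, $W_2(S_tm,S_tm')\leq e^{\omega t}W_2(m,m')$ for all $m,m'$ and $t$.
\item[(c)] $X\mapsto a^{1/2}(X,\cL_X)$ is Lipschitz from $\cH$ to $\cH^n$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

\section{A STUDY OF LIPSCHITZ LIFTS AT INFINITY}

In \eqref{eq:heat}, the shift can be recovered from the lift as the limit of $\Phi_t(rX)/r$ when $r\to\infty$. We now show that for $n\geq2$ a substitution can be recovered in this way from any Lipschitz lift with sublinear displacement. The idea is that, when $X$ takes finitely many distant values, each sample of $\Phi X$ can be labelled by the nearest of them. A step of length $h$ in $X$ changes the label with probability of order $h^2$, so the label hardly changes along a path that avoids collisions.

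\begin{prop}\label{prop:label}
Let $n\geq2$, $0\leq\alpha<1$ and $\delta>0$. Let $\Phi:\cH\to\cH$ be $L$-Lipschitz, with
\begin{equation}\label{eq:disp}
W_2(\cL_{\Phi X},\cL_X)\leq\delta(1+\|X\|)^\alpha,\qquad X\in\cH.
\end{equation}
Then $JX=\lim_{r\to\infty}\Phi(rX)/r$ exists in $\cH$ for every $X$, and $J$ is a substitution. For every nonempty finite set $\Gamma\subset\R^n$,
\begin{equation}\label{eq:close}
\|\Phi X-JX\|\leq(L+1)\|\dist(X,\Gamma)\|+C(\delta+\sqrt\delta),
\end{equation}
where $C$ depends only on $\Gamma$, $L$ and $\alpha$.
\end{prop}

\begin{proof}
For $r\geq1$ put $\Phi^{(r)}X=\Phi(rX)/r$ and $\epsilon_r=\delta r^{\alpha-1}$. The map $\Phi^{(r)}$ is $L$-Lipschitz and satisfies \eqref{eq:disp} with $\epsilon_r$ in place of $\delta$.

Fix a partition $E_1,\dots,E_N\in\cF^0$, null cells being allowed. For $x\in(\R^n)^N$ let $X_x=\sum_lx_l1_{E_l}$. Let $\mathcal O$ be the set of $x$ with distinct entries. Its complement is a finite union of subspaces of codimension $n\geq2$, so any two points of $\mathcal O$ are joined by a polygonal path in $\mathcal O$. For $x\in\mathcal O$, let $\pi(x,r)$ be the random index $l$ for which $x_l$ is nearest to $\Phi^{(r)}X_x$, taking the least one in case of a tie.

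Fix a polygonal path in $\mathcal O$. The constants below depend only on this path, $L$ and $\alpha$, and not on the sets $E_l$. Since $\cL_{X_x}$ is supported in $\{x_1,\dots,x_N\}$, every $x$ on the path satisfies
\begin{equation}\label{eq:near}
\|\Phi^{(r)}X_x-x_{\pi(x,r)}\|\leq W_2(\cL_{\Phi^{(r)}X_x},\cL_{X_x})\leq C\epsilon_r .
\end{equation}
For $x$ and $y$ on the path, \eqref{eq:near} and the Lipschitz bound give
\[
\|x_{\pi(x,r)}-x_{\pi(y,r)}\|\leq\|x_{\pi(x,r)}-y_{\pi(y,r)}\|+|x-y|\leq C(\epsilon_r+|x-y|).
\]
The entries of $x$ are uniformly separated along the path, and hence
\[
\PP\big(\pi(x,r)\neq\pi(y,r)\big)\leq C(\epsilon_r+|x-y|)^2 .
\]
If $\epsilon_r\leq1$, cut the part of the path between $x$ and $y$ into $\lceil1/\epsilon_r\rceil$ pieces of equal length and add these estimates. We find
\begin{equation}\label{eq:switch}
\PP\big(\pi(x,r)\neq\pi(y,r)\big)\leq C\epsilon_r\qquad\text{for all $x,y$ on the path.}
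\end{equation}
For $\epsilon_r>1$ this is trivial.

Now fix $x\in\mathcal O$ and use the path $\{sx:1\leq s\leq2\}$. Since $\pi(sx,r)=\pi(x,sr)$, we have $\PP(\pi(x,sr)\neq\pi(x,r))\leq C\epsilon_r$. The numbers $\epsilon_{2^kr}$ decrease geometrically in $k$. Therefore $\pi(x,r)$ converges in probability to a random index $\pi$, and
\begin{equation}\label{eq:pi}
\PP\big(\pi(x,r)\neq\pi\big)\leq C\epsilon_r .
\end{equation}
By \eqref{eq:switch} and the connectedness of $\mathcal O$, the index $\pi$ does not depend on $x$.

By \eqref{eq:near}, $\Phi^{(r)}X_x\to x_\pi$ in $\cH$, and $x_\pi$ has the law of $X_x$. Thus $\PP(\pi=l)=\PP(E_l)$. As the maps $\Phi^{(r)}$ are uniformly Lipschitz, the convergence $\Phi^{(r)}X_x\to x_\pi$ extends to all $x\in(\R^n)^N$. Any finite family of simple random variables is carried by one partition, so $J$ exists on simple variables and preserves their joint laws. Both facts extend to $\cH$ by density.

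Finally, let $x$ enumerate $\Gamma$, and choose the partition so that $X_x$ is a point of $\Gamma$ nearest to $X$. By \eqref{eq:near} and \eqref{eq:pi} with $r=1$, we have $\|\Phi X_x-JX_x\|\leq C(\delta+\sqrt\delta)$. The map $\Phi-J$ is $(L+1)$-Lipschitz, and \eqref{eq:close} follows.
\end{proof}

We call $J$ the \emph{substitution of $\Phi$}. Since $(\Phi\Psi)^{(r)}=\Phi^{(r)}\Psi^{(r)}$, the substitution of a composition is the composition of the substitutions.

\section{MAIN RESULTS}

\subsection{CHARACTERIZATION OF HILBERTIAN SEMIGROUPS}
Lemma \ref{lem:crit} provides a lift for each time separately. These lifts need not form a semigroup, and need not be close to the identity for small times. Proposition \ref{prop:label} allows us to repair both defects with no loss in the constant.

\begin{theorem}\label{thm:gen}
Let $n\geq2$, and let $(S_t)$ be a semigroup on $\cP$. Assume that for some $0\leq\alpha<1$ and some positive function $\delta$ with $\delta(t)\to0$ as $t\to0$,
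\begin{equation}\label{eq:sub}
W_2(S_tm,m)\leq\delta(t)\big(1+\sqrt{M(m)}\big)^\alpha,\qquad m\in\cP,\quad0<t\leq1.
\end{equation}
Then $(S_t)$ is Hilbertian of type $\omega$ if and only if
\begin{equation}\label{eq:complete}
\cE_c(S_tm_1,\dots,S_tm_k)\leq e^{2\omega t}\,\cE_c(m_1,\dots,m_k)
\end{equation}
for all $t\geq0$, all $k$, all weights $c$ and all $m_1,\dots,m_k\in\cP$.
\end{theorem}

\begin{proof}
Necessity follows from Lemma \ref{lem:crit}. Assume \eqref{eq:complete}.

\emph{Step 1: discrete semigroups.} For each $j\geq1$, Lemma \ref{lem:crit} gives an $e^{\omega2^{-j}}$-Lipschitz lift $\Phi^j$ of $S_{2^{-j}}$. Let $J^j$ be its substitution. Let $\Xi\in\cH$ consist of the first $n$ coordinates of $w(-1)$. We claim that we may assume
\begin{equation}\label{eq:seed}
J^j\Xi=\Xi .
\end{equation}
Indeed, the path $\zeta=w|_{(-\infty,0]}$ generates $\cF^0$, and $\cF^0$ carries a uniform variable independent of $\Xi$. Since $J^j\Xi$ has the law of $\Xi$, the transfer theorem \cite[Theorem 6.10]{Ka} gives an $\cF^0$-measurable $\zeta'$ such that $(\Xi,\zeta')$ has the law of $(J^j\Xi,\zeta)$. The formula $Kf(\zeta)=f(\zeta')$ defines a substitution with $KJ^j\Xi=\Xi$. We replace $\Phi^j$ by $K\Phi^j$, whose substitution is $KJ^j$.

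For $t=k2^{-j}$ put $\Phi^j_t=(\Phi^j)^k$ and $J^j_t=(J^j)^k$. Then $\Phi^j_t$ is an $e^{\omega t}$-Lipschitz lift of $S_t$, and its substitution is $J^j_t$. We apply Proposition \ref{prop:label} to $\Phi^j_t$ itself, so that errors do not accumulate over the $k$ steps. For $0<t\leq1$ and finite $\Gamma$ this gives
\begin{equation}\label{eq:uniform}
\|\Phi^j_tX-J^j_tX\|\leq(e^{|\omega|}+1)\|\dist(X,\Gamma)\|+C_\Gamma\big(\delta(t)+\sqrt{\delta(t)}\big),
\end{equation}
with $C_\Gamma$ independent of $j$, $t$ and $X$.

\emph{Step 2: a limit in law.} Let $\mathcal A$ be a countable family of bounded Lipschitz maps $(\R^n)^k\to\R^n$, $k\geq1$, which for each $k$ is uniformly dense in the continuous maps with compact support. Let $\mathcal T$ be the countable set of formal expressions obtained from the symbol $\Xi$ by finitely many applications of maps $f\in\mathcal A$ and of symbols $\Phi_t$ and $J_t$ with $t\geq0$ dyadic. For $\tau\in\mathcal T$ and large $j$, reading $\Phi_t$ as $\Phi^j_t$ and $J_t$ as $J^j_t$ gives an element $Z^j_\tau\in\cH$.

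For each $\tau$, the laws of the $Z^j_\tau$ form a relatively compact subset of $\cP$. This follows by induction on $\tau$, because $S_t$ is continuous, $J^j_t$ preserves laws and each $f$ is bounded. Along a subsequence, all finite joint laws of $(Z^j_\tau)_{\tau\in\mathcal T}$ therefore converge in the Wasserstein metric. The limits define a probability measure on $(\R^n)^{\mathcal T}$, with coordinates $Z_\tau$.

This probability space is standard, and it is atomless because $Z_\Xi$ is Gaussian. We may thus identify its space of square integrable $\R^n$-valued variables with $\cH$. The family $(Z_\tau)$ is dense there, since $Z_{f(\tau_1,\dots,\tau_k)}=f(Z_{\tau_1},\dots,Z_{\tau_k})$. For dyadic $t$ define
\[
\Phi_tZ_\tau=Z_{\Phi_t\tau},\qquad J_tZ_\tau=Z_{J_t\tau}.
\]
The Lipschitz bounds, the semigroup laws, the lifting and substitution properties, \eqref{eq:seed} and \eqref{eq:uniform} are all closed conditions on finite joint laws. They pass to the limit. Hence $\Phi_t$ and $J_t$ are well defined and extend to semigroups on $\cH$ indexed by the dyadic numbers. Each $\Phi_t$ is an $e^{\omega t}$-Lipschitz lift of $S_t$, each $J_t$ is a substitution fixing $Z_\Xi$, and \eqref{eq:uniform} holds for $\Phi_t$ and $J_t$.

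\emph{Step 3: strong continuity.} Let $t\to0$ in \eqref{eq:uniform} and then enlarge $\Gamma$. We get $\Phi_tX-J_tX\to0$ for every $X$. Consequently
\[
\mathcal C:=\{X:\Phi_tX\to X\text{ as }t\to0\}=\{X:J_tX\to X\text{ as }t\to0\}.
\]
The first description shows that $\mathcal C$ is closed and invariant under every $\Phi_s$. The second shows that it contains $Z_\Xi$ and is stable under every $J_s$ and every $f\in\mathcal A$. So $\mathcal C$ contains all the $Z_\tau$, and $\mathcal C=\cH$.

Since $\|\Phi_{t+s}X-\Phi_tX\|\leq e^{\omega t}\|\Phi_sX-X\|$, the semigroup $(\Phi_t)$ extends continuously to real times. The orbits of $(S_t)$ are continuous by \eqref{eq:sub} and \eqref{eq:complete}, so the extension still lifts $S_t$.
\end{proof}

\subsection{RIGIDITY OF EVOLUTIONS WITHOUT DRIFT}
We call a map $S$ \emph{dispersive} if, for all $m$ in its domain,
\begin{equation}\label{eq:dispersive}
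W_2^2(Sm,m)\leq M(Sm)-M(m).
\end{equation}
This holds whenever $m$ and $Sm$ are the laws of a martingale at two successive times, since the right-hand side is then the mean square of the increment. By Strassen's theorem \cite{St}, such a martingale exists if $\int\varphi\,dSm\geq\int\varphi\,dm$ for all convex $\varphi$, that is, if $Sm$ dominates $m$ in the convex order.

\begin{theorem}\label{thm:rigid}
Let $n\geq2$, and let $S:\cP\to\cP$ be dispersive. Then $S$ has a $1$-Lipschitz lift if and only if $Sm=m*\nu$ for a fixed $\nu\in\cP$ with mean zero. In that case every $1$-Lipschitz lift has the form
\[
\Phi X=JX+Y,
\]
where $J$ is a substitution and $Y$ has law $\nu$ and is independent of the range of $J$.
\end{theorem}

\begin{proof}
If $Sm=m*\nu$, take $J=U_{-1}$, and let $Y$ be a function of $w|_{[-1,0]}$ with law $\nu$. Conversely, let $\Phi$ be a $1$-Lipschitz lift and put $Y=\Phi(0)$. By \eqref{eq:dispersive},
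\[
W_2^2(\cL_{\Phi X},\cL_X)\leq\|\Phi X\|^2-\|X\|^2\leq2\|X\|\,\|Y\|+\|Y\|^2 .
\]
Proposition \ref{prop:label} applies with $\alpha=1/2$ and gives a substitution $J$.

We first show that $\Phi=J+Y$. For $X\neq0$ and $r>0$ we have $\|\Phi(rX)-Y\|\leq r\|X\|\leq\|\Phi(rX)\|$. Hence, as $r\to\infty$,
\[
0\leq r^2\|X\|^2-\|\Phi(rX)-Y\|^2\leq2((\Phi(rX),Y))-\|Y\|^2=2r((JX,Y))+o(r).
\]
Thus $((JX,Y))\geq0$ for all $X$. Since $J$ is linear, $((JX,Y))=0$, and the difference of squares above is $o(r)$. It follows that
\[
g(r):=r\|X\|-\|\Phi(rX)-Y\|\longrightarrow0\qquad\text{as }r\to\infty .
\]
But $g(0)=0$, and $g$ is nondecreasing because $\Phi$ is $1$-Lipschitz. So $g$ vanishes identically. For $r>1$ we then have equality throughout
\[
r\|X\|=\|\Phi(rX)-Y\|\leq\|\Phi(rX)-\Phi X\|+\|\Phi X-Y\|\leq r\|X\| .
\]
In a Hilbert space this forces $\Phi(rX)-Y=r(\Phi X-Y)$. Dividing by $r$ and letting $r\to\infty$, we obtain $\Phi X=JX+Y$. As $J$ fixes constants, $((JX,Y))=0$ also gives $\E Y=0$.

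It remains to prove independence. Since $J$ is a substitution, to each $E\in\cF^0$ there corresponds an event $E^*$ with $J(x1_E)=x1_{E^*}$ for all $x\in\R^n$. The map $E\mapsto E^*$ preserves probabilities and Boolean operations. Fix $\xi\in\R^n\setminus\{0\}$, and choose $x$ with $e^{i\xi\cdot x}=-1$. Then
\[
\E\, e^{i\xi\cdot\Phi(x1_E)}=\E\, e^{i\xi\cdot Y}-2\,\E\big[e^{i\xi\cdot Y}1_{E^*}\big].
\]
The left-hand side depends on $E$ only through $\PP(E)$, because $\Phi$ is a lift. Hence $\E[e^{i\xi\cdot Y}1_{E^*}]=h(\PP(E))$ for a function $h$ on $[0,1]$. This function is additive and satisfies $|h(p)|\leq p$, so $h(p)=p\,h(1)$. Therefore $Y$ is independent of the algebra of events $E^*$, and thus of the range of $J$. In particular $Sm=m*\cL_Y$.
\end{proof}

\begin{rem}
By Theorems \ref{thm:gen} and \ref{thm:rigid}, for $n\geq2$ the dispersive Hilbertian semigroups of type $0$ are exactly those of centered square integrable L\'evy processes. The theorem also shows that the form of \eqref{eq:heat}, a substitution plus an independent Gaussian, is forced.

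Theorem \ref{thm:rigid} is false for $n=1$. There the quantile function of $S\cL_X$, evaluated at a fixed uniform variable, is a $1$-Lipschitz lift of any Wasserstein contraction $S$, such as the porous medium flow.
\end{rem}

\section{\label{sec:pme}NONLINEAR DIFFUSIONS}

\subsection{PRELIMINARIES}
We now apply these results to the equation
\begin{equation}\label{eq:pme}
\partial_t\rho=\Delta P(\rho)\qquad\text{in }(0,\infty)\times\R^n .
\end{equation}
We assume that $P:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, and that
\begin{equation}\label{eq:P}
P(r)\leq Cr^\gamma\quad\text{for }0\leq r\leq1,\qquad\text{for some }\gamma>\frac n{n+2}.
\end{equation}
This includes $P(r)=r^q$ for every $q>n/(n+2)$. For nonnegative $\rho_0\in L^1\cap L^\infty$, equation \eqref{eq:pme} has a unique bounded nonnegative distributional solution in $C([0,\infty);L^1)$, and ordered initial data give ordered solutions \cite{BeC,BrC}. Let $\cD$ be the set of probability measures with a bounded, compactly supported density. It is dense in $\cP$. For $m=\rho_0\,dx\in\cD$ put $S_tm=\rho(t)\,dx$.

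\begin{lem}\label{lem:pde}
Each $S_t$ maps $\cD$ into $\cP$ and is dispersive. For $m=\rho_0\,dx\in\cD$,
\begin{equation}\label{eq:virial}
M(S_tm)=M(m)+2nt\int P(\rho_0)\,dx+o(t)\qquad\text{as }t\to0 .
\end{equation}
\end{lem}
\begin{proof}
See Appendix \ref{app:C}.
\end{proof}

The next lemma uses the locality of \eqref{eq:pme}. Many small and distant copies of a solution evolve like the solution itself, but faster.

\begin{lem}\label{lem:copies}
For every $t>0$ and every integer $N\geq1$, we have $\ell(S_t)\leq\ell(S_{N^{-2/n}t})$.
\end{lem}

\begin{proof}
Put $\epsilon=N^{-1/n}$ and $L=\ell(S_{\epsilon^2t})$, which we may assume finite. Fix weights $c$ and measures $m_1,\dots,m_k\in\cD$, with corresponding solutions $\rho_i$. For $R>0$ let $y_l=(lR,0,\dots,0)$, $1\leq l\leq N$. Let $m_i^R\in\cD$ have density $\sum_l\rho_i(0,(x-y_l)/\epsilon)$. It is the law of $\epsilon X_i+y_\iota$, where $\cL_{X_i}=m_i$ and $\iota$ is an independent uniform index. Using the same $\iota$ for all $i$, we see that $\cE_c(m_1^R,\dots,m_k^R)\leq\epsilon^2\cE_c(m_1,\dots,m_k)$. So there are variables $Y_i$ with laws $S_{\epsilon^2t}m_i^R$ and
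\[
\sum_{i,j}c_{ij}\|Y_i-Y_j\|^2\leq L^2\epsilon^2\cE_c(m_1,\dots,m_k).
\]

Each function $\rho_i(s/\epsilon^2,(x-y_l)/\epsilon)$ solves \eqref{eq:pme}. By comparison, the density of $Y_i$ is at least $\rho_i(t,(x-y_l)/\epsilon)$ for every $l$. Let $E_i$ be the event that $|Y_i-y_l|<R/4$ for some $l$, and on $E_i$ put $Z_i=(Y_i-y_l)/\epsilon$ for that $l$. Since $N\epsilon^n=1$, the measure $\PP(E_i,\,Z_i\in dz)$ dominates $\rho_i(t,z)1_{\{|z|<R/(4\epsilon)\}}dz$. As $R\to\infty$, it therefore converges to $S_tm_i$ in total variation, and $\PP(E_i)\to1$.

Now set all the $Z_i$ equal to $0$ outside $\bigcap_iE_i$. Their laws still converge to $S_tm_i$. Moreover $\epsilon|Z_i-Z_j|\leq|Y_i-Y_j|$ everywhere. Indeed, on $\bigcap_iE_i$ there is equality when $Y_i$ and $Y_j$ are near the same $y_l$, and otherwise $R/2$ lies between the two sides. By lower semicontinuity,
\[
\cE_c(S_tm_1,\dots,S_tm_k)\leq L^2\cE_c(m_1,\dots,m_k).\qedhere
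\]
\end{proof}

\subsection{ONLY THE LINEAR EQUATION LIFTS}

\begin{theorem}\label{thm:pme}
Let $n\geq2$, and let $P\geq0$ be continuous, nondecreasing and satisfy \eqref{eq:P}. If $P$ is not linear, then
\[
\liminf_{t\to0}\ell(S_t)>1 .
\]
Consequently, the flow of \eqref{eq:pme} extends to a Hilbertian semigroup of some type if and only if $P$ is linear.
\end{theorem}

\begin{proof}
Suppose that $t_j\downarrow0$ and $\limsup_j\ell(S_{t_j})\leq1$. Given $t>0$, choose integers $N_j$ with $N_j^{2/n}t_j\to t$. Lemma \ref{lem:copies} and \eqref{eq:lsc} give $\ell(S_t)\leq1$. By Lemma \ref{lem:crit}, $S_t$ has a continuous extension to $\cP$ with a $1$-Lipschitz lift. The extension is dispersive, by Lemma \ref{lem:pde} and continuity.

Theorem \ref{thm:rigid} now gives $S_tm=m*\nu_t$ with $\nu_t$ centered. Hence $M(S_tm)-M(m)=M(\nu_t)$ does not depend on $m$. By \eqref{eq:virial}, neither does $\int P(\rho_0)\,dx$. Taking for $\rho_0$ the constant $r$ on a ball of volume $1/r$, we find that $P(r)/r$ is constant.

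If $P$ is linear, \eqref{eq:heat} shows that the flow is Hilbertian of type $0$.
\end{proof}

\begin{rem}
For $P(r)=r^q$ with $q>1$, the flow satisfies \eqref{eq:complete} with $k=2$ and $\omega=0$ \cite{Ot,AGS}. By Theorem \ref{thm:pme}, for $n\geq2$ it strictly increases some cost $\cE_c$ with more marginals. Thus Wasserstein contraction does not imply that a flow is Hilbertian, in contrast with the case of continuous coefficients in Proposition \ref{prop:stable}. We do not know whether $\ell(S_t)$ is finite for these flows, nor whether assumption \eqref{eq:sub} can be weakened to continuity of the orbits.
\end{rem}

\subsection{PARTICLE APPROXIMATIONS}
Independent Brownian particles approximate the heat equation and are stable uniformly in their number. For regularizations of nonlinear diffusions, such as the blob method \cite{CCP}, the available semiconvexity constants deteriorate in the limit. The following result shows that such a loss cannot be avoided.

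\begin{cor}
Let $n$ and $P$ be as in Theorem \ref{thm:pme}. For $N\geq1$ and $t>0$, let $\Psi^N_t$ be a jointly measurable random map of $(\R^n)^N$ into itself. Assume that, with $\omega$ independent of $N$,
\[
\E|\Psi^N_t(x)-\Psi^N_t(y)|^2\leq e^{2\omega t}|x-y|^2,\qquad x,y\in(\R^n)^N .
\]
Assume also that, for every $m\in\cD$ and $t>0$, the expected empirical measure of $\Psi^N_t(\xi)$ converges weakly to $S_tm$, where $\xi$ has law $m^{\otimes N}$ and is independent of $\Psi^N_t$. Then $P$ is linear.
\end{cor}

\begin{proof}
Take $N$ independent copies of a minimizing $k$-tuple in \eqref{eq:cost}, independent of $\Psi_t^N$. They form $k$ initial configurations. Apply the same realization of $\Psi^N_t$ to all of them, and read off the particle with one common, independent and uniform index. This couples the $k$ expected empirical measures at a cost of at most $e^{2\omega t}\cE_c(m_1,\dots,m_k)$. Letting $N\to\infty$, tightness and Fatou's lemma give $\ell(S_t)\leq e^{\omega t}$. Theorem \ref{thm:pme} concludes the proof.
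\end{proof}

\appendix

\section{\label{app:A}Proofs for Section \ref{sec:lifts}}
\subsection{Proof of Lemma \ref{lem:crit}}
Clearly (c) implies (a). To see that (a) implies (b), apply the lift to a minimizer in \eqref{eq:cost}.

Assume (b). The case $k=2$ shows that $S$ is Lipschitz, so it extends continuously to $\cP$. The variables with law in $\cD$ are dense in $\cH$. Indeed, if $X$ is simple, its level sets are atomless, so any coupling of $\cL_X$ with an element of $\cD$ is the law of a pair $(X,X')$. Choose a dense sequence $(X_i)$ of such variables.

Fix $k$, and let $\mu$ range over the couplings of $S\cL_{X_1},\dots,S\cL_{X_k}$. The arrays $(\int|y_i-y_j|^2d\mu)_{i,j\leq k}$ form a compact convex set. Suppose that this set misses the closed convex set
\[
\{z:\ z_{ij}\leq L^2\|X_i-X_j\|^2\text{ for all }i,j\leq k\}.
\]
A strictly separating linear form can be taken bounded above on the latter set, so it has coefficients $c_{ij}\geq0$. It gives
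\[
\cE_c(S\cL_{X_1},\dots,S\cL_{X_k})>L^2\sum_{i,j}c_{ij}\|X_i-X_j\|^2,
\]
which contradicts (b). Hence one coupling satisfies all the pairwise bounds with $i,j\leq k$.

By tightness and a diagonal argument, there is a law on $(\R^n)^{\mathbb N}$ with marginals $S\cL_{X_i}$ that satisfies these bounds for all $i,j$. Realize it by variables $Y_i\in\cH$. The map $X_i\mapsto Y_i$ is $L$-Lipschitz and extends to $\cH$. By continuity, the extension is a lift. \qed

\section{\label{app:B}Proofs for Section \ref{sec:control}}
\subsection{Proof of Proposition \ref{prop:stable}}
Assertion (a) implies (b) by Lemma \ref{lem:crit}.

Assume (c), and let $m_t=S_tm$. The coefficients $a(x,m_t)$ and $b(x,m_t)$ are integrable for $m_t(dx)\,dt$ on bounded time intervals. By the superposition principle \cite[Theorem 2.5]{Tr}, the $m_t$ are the marginals of a weak solution of $dX=b(X,m_t)dt+a^{1/2}(X,m_t)dw$. This process solves the McKean--Vlasov equation, whose coefficients are Lipschitz on $L^2$. It is therefore the limit of the Picard iterates, whose laws depend only on $m$. So $m_t$ is the law of the solution of \eqref{eq:sde} with these coefficients and $v=0$, and Theorem \ref{thm:A} gives (a).

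Assume (b). Fix a partition with masses $p_1,\dots,p_N>0$, and define $X_x$ as in the proof of Proposition \ref{prop:label}. Write $m_x=\cL_{X_x}$, $B(X)=b(X,\cL_X)$ and $\Sigma(X)=a^{1/2}(X,\cL_X)$. Let $x$ have distinct entries, and let $y$ be so close to $x$ that $|x_l-y_l|<|x_l-y_k|$ whenever $k\neq l$. Put $h_l=x_l-y_l$. Given positive definite matrices $Q_l$, define
\[
\varphi_l(x_l+\xi)=|h_l|^2+2h_l\cdot\xi+(I-Q_l)\xi\cdot\xi,\qquad
\psi_l(y_l+\eta)=-2h_l\cdot\eta+(I-Q_l^{-1})\eta\cdot\eta .
\]
Since $2\xi\cdot\eta\leq Q_l\xi\cdot\xi+Q_l^{-1}\eta\cdot\eta$, we have $\varphi_l(z)+\psi_l(z')\leq|z-z'|^2$.

Let $K$ bound $|\varphi_l|$ and $|\psi_l|$ on the unit balls about $x_l$ and $y_l$ respectively. Let $0\leq\chi\leq1$ be smooth, equal to $1$ near $0$ and supported in a small ball. Set
\[
\varphi=-K+\sum_l\chi(\cdot-x_l)(\varphi_l+K),\qquad\psi=-K+\sum_l\chi(\cdot-y_l)(\psi_l+K).
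\]
Then $\varphi(z)+\psi(z')\leq|z-z'|^2$ everywhere. Near $(x_l,y_l)$ this follows from $\varphi\leq\varphi_l$ and $\psi\leq\psi_l$. Near $(x_l,y_k)$ with $k\neq l$ it follows from $|h_l|<|x_l-y_k|$, if the support of $\chi$ is small enough. Elsewhere $\varphi(z)+\psi(z')\leq0$. By (b),
\[
\int\varphi\,dS_tm_x+\int\psi\,dS_tm_y\leq e^{2\omega t}\|X_x-X_y\|^2,
\]
with equality at $t=0$. We differentiate at $t=0$ using \eqref{eq:FP}. With $a_l=a(x_l,m_x)$ and $a_l'=a(y_l,m_y)$, this gives
\begin{equation}\label{eq:dual}
\sum_lp_l\tr\big((I-Q_l)a_l+(I-Q_l^{-1})a_l'\big)\leq2\big(|\omega|+\operatorname{Lip}B\big)\|X_x-X_y\|^2 .
\end{equation}

For positive definite $a$ and $a'$, choose $Q>0$ with $QaQ=a'$. In the Hilbert--Schmidt norm,
\[
\tr\big((I-Q)a+(I-Q^{-1})a'\big)=|a^{1/2}-Qa^{1/2}|^2\geq\tfrac12|a^{1/2}-(a')^{1/2}|^2,
\]
by the inequality $|(\beta\beta^*)^{1/2}-(\beta'\beta'^*)^{1/2}|\leq\sqrt2\,|\beta-\beta'|$ of Araki and Yamagami \cite{AY}. For singular matrices, we use the $Q$ belonging to $a+\epsilon I$ and $a'+\epsilon I$, which loses at most $2n\epsilon$ on the left, and let $\epsilon\to0$. Thus \eqref{eq:dual} yields
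\[
\|\Sigma(X_x)-\Sigma(X_y)\|^2\leq4\big(|\omega|+\operatorname{Lip}B\big)\|X_x-X_y\|^2
\]
for $x$ with distinct entries and $y$ near $x$. A segment starting at such an $x$ contains only finitely many points with two equal entries, and $x\mapsto\Sigma(X_x)$ is continuous. The bound therefore holds between the endpoints of the segment, and by continuity for all $x$ and $y$. It does not depend on the partition, so Fatou's lemma extends it to $\cH$. This is (c). \qed

\section{\label{app:C}Proofs for Section \ref{sec:pme}}
\subsection{Proof of Lemma \ref{lem:pde}}
We may take $\gamma<1$ in \eqref{eq:P}. Since $\rho$ is bounded, $P(\rho)\leq C\rho^\gamma$. The function $\beta(x)=(1+|x|^2)^{-\gamma/(1-\gamma)}$ is integrable, because $\gamma>n/(n+2)$. Let $\chi_R=\chi(\cdot/R)$, $R\geq1$, be a smooth cutoff with $0\leq\chi\leq1$ and $\chi=1$ near $0$. Put $\phi=(1+|x|^2)\chi_R^k$, where $k$ is an integer with $k(1-\gamma)\geq2$. Then $|\Delta\phi|\leq C\chi_R^{k-2}\leq C\chi_R^{k\gamma}$, and Young's inequality gives
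\[
|\Delta\phi|\,P(\rho)\leq C(\phi\rho)^\gamma\beta^{1-\gamma}\leq C(\phi\rho+\beta),
\]
with $C$ independent of $R$. Test \eqref{eq:pme} with $\phi$, apply Gronwall's lemma and let $R\to\infty$. The second moments are then bounded on bounded time intervals.

By H\"older's inequality, $\int_{|x|>R}P(\rho)\,dx\leq C(\int_{|x|>R}\beta\,dx)^{1-\gamma}$ on such intervals. Together with the boundedness and $L^1$-continuity of $\rho$, this shows that $t\mapsto P(\rho(t))$ is continuous in $L^1$. We may therefore remove the cutoff in the weak formulation. For every smooth $\varphi$ with bounded Hessian,
\[
\int\varphi\,\rho(t)\,dx-\int\varphi\,\rho_0\,dx=\int_0^t\!\!\int\Delta\varphi\;P(\rho)\,dx\,ds .
\]
The choice $\varphi=1$ gives conservation of mass, and $\varphi=|x|^2$ gives \eqref{eq:virial}. For convex $\varphi$ the right-hand side is nonnegative. By approximation, $S_tm$ dominates $m$ in the convex order, and \eqref{eq:dispersive} follows. \qed

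\begin{thebibliography}{99}

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{AY} H.~Araki and S.~Yamagami, An inequality for Hilbert--Schmidt norm, \emph{Comm. Math. Phys.} 81 (1981), 89--96.

\bibitem{Ar} L.~Arnold, \emph{Random Dynamical Systems}, Springer, 1998.

\bibitem{BB} J.-B.~Baillon and H.~Brezis, Une remarque sur le comportement asymptotique des semigroupes non lin\'eaires, \emph{Houston J. Math.} 2 (1976), 5--7.

\bibitem{BeC} P.~B\'enilan and M.~G.~Crandall, The continuous dependence on $\varphi$ of solutions of $u_t-\Delta\varphi(u)=0$, \emph{Indiana Univ. Math. J.} 30 (1981), 161--177.

\bibitem{BGY} A.~Bensoussan, P.~J.~Graber and S.~C.~P.~Yam, Stochastic control on space of random variables, arXiv preprint, March 2019.

\bibitem{BY} A.~Bensoussan and S.~C.~P.~Yam, Control problem on space of random variables and master equation, \emph{ESAIM Control Optim. Calc. Var.} 25 (2019).

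\bibitem{Br} H.~Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{BrC} H.~Brezis and M.~G.~Crandall, Uniqueness of solutions of the initial-value problem for $u_t-\Delta\varphi(u)=0$, \emph{J. Math. Pures Appl.} 58 (1979), 153--163.

\bibitem{CCP} J.~A.~Carrillo, K.~Craig and F.~S.~Patacchini, A blob method for diffusion, \emph{Calc. Var. Partial Differential Equations} 58 (2019).

\bibitem{CSS} G.~Cavagnari, G.~Savar\'e and G.~E.~Sodini, A Lagrangian approach to totally dissipative evolutions in Wasserstein spaces, arXiv preprint, 2023.

\bibitem{GS} W.~Gangbo and A.~\'Swi\c{e}ch, Optimal maps for the multidimensional Monge--Kantorovich problem, \emph{Comm. Pure Appl. Math.} 51 (1998), 23--45.

\bibitem{Ka} O.~Kallenberg, \emph{Foundations of Modern Probability}, 2nd ed., Springer, 2002.

\bibitem{KL} P.~E.~Kloeden and T.~Lorenz, Mean-square random dynamical systems, \emph{J. Differential Equations} 253 (2012), 1422--1438.

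\bibitem{Ko} Y.~K\=omura, Differentiability of nonlinear semigroups, \emph{J. Math. Soc. Japan} 21 (1969), 375--402.

\bibitem{KR} N.~V.~Krylov and B.~L.~Rozovskii, Stochastic evolution equations, \emph{J. Soviet Math.} 16 (1981), 1233--1277.

\bibitem{La} H.~Lavenant, Harmonic mappings valued in the Wasserstein space, \emph{J. Funct. Anal.} 277 (2019), 688--785.

\bibitem{Li} P.-L.~Lions, Lectures on mean field games, Coll\`ege de France.

\bibitem{Ot} F.~Otto, The geometry of dissipative evolution equations: the porous medium equation, \emph{Comm. Partial Differential Equations} 26 (2001), 101--174.

\bibitem{St} V.~Strassen, The existence of probability measures with given marginals, \emph{Ann. Math. Statist.} 36 (1965), 423--439.

\bibitem{Ta} D.~Tataru, Viscosity solutions of Hamilton--Jacobi equations with unbounded nonlinear terms, \emph{J. Math. Anal. Appl.} 163 (1992), 345--392.

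\bibitem{Tr} D.~Trevisan, Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients, \emph{Electron. J. Probab.} 21 (2016).

\bibitem{ZTZ} J.~Zhou, N.~Touzi and J.~Zhang, Viscosity solutions for HJB equations on the process space, arXiv preprint, 2024.

\end{thebibliography}

\end{document}
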